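# Inverse-Ackermann Gap between Separable Buses and Any Number of Static Buses with Bounded Access per Step

Claude

*Autonomous unpublished manuscript*

*Abstract*—This paper asks whether sufficiently many static buses can replace the switches of the mesh with separable buses (MSB). We consider meshes with $L$ statically partitioned word-model buses per row/column, where a processor writes to one bus and reads from one bus per step. For $n$ a power of two and every $L\ge1$, we show that the optimal time for simulating one step of the $n\times n$ MSB is $\Theta(n^{1/(2L+1)}+\alpha(n))$. Here $\alpha$ is the inverse Ackermann function, and the constants are independent of $L$. The term $\alpha(n)$ is necessary on any static network of $O(n^2)$ processors that each access $O(1)$ buses per step, even if the simulation is randomized and the switches are set uniformly at random. To prove this, we extend the $\Omega(\alpha(n))$ lower bound for chaining on a CRCW PRAM with linearly many processors to randomized algorithms and random inputs.

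## I. INTRODUCTION

A reconfigurable bus lets a mesh-connected computer choose its communication pattern from the data. In the *mesh with separable buses* (MSB) [5, 12], each row/column has one bus, which the processors may cut anywhere in every step. In the *mesh with multiple partitioned buses* (MMPB), each row/column has $L$ buses whose cuts are fixed when the machine is built. The time the MMPB needs to simulate a step of the MSB measures the value of the switches.

For constant $L$ and buses one word wide, Matsumae [6] showed that this time is $\Theta(n^{1/(2L+1)})$ on meshes of size $n\times n$. In [8] he allowed $L$ to grow and obtained $O(Ln^{1/(2L+1)})$, a bound that is at best logarithmic. By treating the wires of one bus as separate buses, he deduced an $O(\log^2 n)$ slowdown without additional wires. Pipelining gives $O(\log n)$ in that setting [7].

In this paper, we allow additional wires and ask whether the gap ever closes. We assume that a processor writes to one bus and reads from one bus per step. For $n$ a power of two, we show that the optimal simulation time is

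$$\Theta\bigl(n^{1/(2L+1)}+\alpha(n)\bigr)$$

uniformly in $L$. Thus the factor $L$ in [8] is unnecessary, and with $L=\log n$ word-model buses the slowdown falls from $O(\log n)$ to $O(\alpha(n))$. However, no number of buses makes it constant.

The term $\alpha(n)$ comes from *chaining*, the problem of linking every 1 in a bit string to the nearest 1 on its left. A CRCW PRAM with $O(n)$ processors solves it in $O(\alpha(n))$ time [1, 10], by a recursion of the kind used by Chandra, Fortune and Lipton [2]. Those algorithms rely on shared memory. We carry out such a recursion on the same $L$ nested buses that transport the data.

Chaudhuri and Radhakrishnan [3] proved that deterministic chaining with $O(n)$ processors needs $\Omega(\alpha(n))$ time. Randomization gives constant time when the 1s are sufficiently sparse [11], and we know of no earlier superconstant randomized lower bound for the general problem. We prove that $\Omega(\alpha(n))$ holds for randomized algorithms, even on uniformly random inputs.

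Section II gives the models and notation. Section III presents the simulation. Section IV proves the two lower bounds and states the main theorem. Section V closes with remarks.

## II. PRELIMINARIES

### A. Models

We follow [8]. An $n\times n$ mesh is a synchronous grid of processing elements (PEs), with local links between neighbours. A word has $w=\lceil\log n\rceil$ bits, and logarithms are binary. A step consists of local communication, a broadcast, and a constant amount of local computation. A bus segment carries one word per step. Its readers receive $\phi$ if nobody writes, the written word if all writers agree, and $\perp$ otherwise.

In the MSB, each PE has two ports on its row bus with a switch between them, and likewise on its column bus. An open switch cuts the bus. In the MMPB$^{<L>}$, each row/column has $L$ buses, and the $k$-th is permanently cut into segments of length $\ell_k\le n$. The designer chooses these lengths. A *simulation* reproduces one step of the MSB, with PE$[i,j]$ of the MMPB holding the data of PE$[i,j]$ of the MSB before and after it. A PE may be given constants that depend only on $n$, $L$ and its coordinates.

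In [8], a PE writes to at most one bus per step. We impose the same limit on reading. Our algorithm obeys both limits, and our lower bounds allow any constant number of accesses.

### B. Runs

Define the *join* $\vee$ on words and the symbols $\phi,\perp$ as follows: $\phi$ is neutral, $y\vee y=y$, and two different values other than $\phi$ have join $\perp$. This operation is associative and commutative. A bus segment computes the join of the values offered to it in $O(1)$ steps, using a separate step to announce any offered $\perp$.

Consider one row of the MSB, with PEs $0,\dots,n-1$. The right port of PE $i-1$ is wired to the left port of PE $i$. Using a local link, PE $i$ computes the join $y_i$ of the values sent through these ports. The last PE also includes the value at its right port if its switch is closed. Otherwise that port is isolated and needs no simulation.

Call PE $i$ a *head* if $i=0$ or the switch of PE $i-1$ is open. The heads divide the row into intervals called *runs*, each beginning with its head. The last PE of a run is its *tail*. Up to $O(1)$ local steps, simulating the row bus means delivering to every PE the join of the $y_i$ in its run.

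### C. The Inverse Ackermann Function

Write $f^{(r)}$ for the $r$-fold iterate of $f$. For integers $x\ge0$, let

$$A_0(x)=x+1,\qquad A_{j+1}(x)=A_j^{(x+2)}(x),$$

and let $\alpha(n)=\min\{j:A_j(0)\ge n\}$. This agrees with the usual definitions up to an additive constant. The value $A_j(x)$ is increasing in both arguments, and

$$A_j(x)>x+j,\qquad A_j(A_j(x))\le A_{j+1}(x).\tag{1}$$

We have $A_1(x)=2x+2$ and $A_2(x)=2^{x+2}(x+2)-2$. Hence

$$A_2(x)\ge\max\{2^x,\,8x^2,\,x^3\},\qquad A_2(x)\ge32x\ \text{ for }x\ge3.\tag{2}$$

## III. SIMULATION ALGORITHM

In this section, $n\ge2$ is a power of two, and we describe the algorithm for one row. First, every PE finds out which static bus is appropriate for its run. Then all runs are served simultaneously.

### A. Blocks

Let $b$ be the least power of two with $b^{2L+1}\ge n$, so that $2\le b<2n^{1/(2L+1)}$. Put $B=b^2$ and $H=\min\{L,\lfloor\log_B n\rfloor\}$.

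For $0\le h\le H$, divide the row into *blocks of height $h$*, each of $B^h$ consecutive PEs. The blocks form a tree, whose root is the whole row and has height $H+1$. A block counts as its own ancestor.

We use the segment lengths $B,B^2,\dots,B^H$, so every block of height $1,\dots,H$ has its own bus. If $H<L$, the root has fewer than $B$ children, and we give it a bus of length $n$. If $H=L$, the root has no bus, but it has at most $b$ children.

The *owner* of a block of height $h\in\{1,\dots,H\}$ is the PE at offset $B^h/2$ in it. The largest power of two dividing the owner's index determines $h$. Thus a PE owns at most one such block. Each PE also owns itself as a block of height 0. When a PE or a bus has a constant number of roles, we assign separate steps to them.

**Lemma 1** *Suppose that the owner of each non-root block holds an element of a monoid whose elements occupy $O(1)$ words and can be multiplied in $O(1)$ steps. In $O(b)$ steps, every owner can obtain the ordered product of the elements of its block's left siblings. The same holds for right siblings.*

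Proof: An owner sends a word to the owner of the next sibling by using its block's bus, the local link across the boundary, and the sibling's bus. Blocks of height 0 need only the link. Each local link separates exactly one pair of adjacent siblings, so each PE relays for at most two pairs. Hence all these transfers together take $O(1)$ steps. The owners of siblings can also use their parent's bus, if it exists. Thus all families of siblings operate simultaneously as linear arrays with constant slowdown.

We now use the usual square-root method for an array with one bus (cf. [9]). Divide each family into at most $b$ groups of at most $b$ consecutive siblings. Compute prefix products within the groups by transfers between neighbours. Then broadcast the group products in turn on the parent's bus. Both parts take $O(b)$ steps. A root without a bus needs only one group, and hence no broadcast. ∎

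### B. Finding the Bus of a Run

We need one upward and one downward computation in the tree. Visiting the heights one by one would cost $H$ steps, so we use increasingly sparse sets of heights. Let

$$R_j=\{0,\ A_j(0),\ A_j^{(2)}(0),\ \dots\}.$$

Then $R_0$ contains all heights and $R_{j+1}\subseteq R_j$. Let $J$ be the least index with $A_J(0)>H$. We have $J\le\alpha(n)$ and $R_J\cap[0,H]=\{0\}$.

When $j$ and $h\in R_{j+1}$ are given, we write $h_r=A_j^{(r)}(h)$. The successor of $h$ in $R_{j+1}$ is $h_{h+2}$, and the elements of $R_j$ in $[h,h_{h+2})$ are $h_0,\dots,h_{h+1}$.

For $h\in R_1=\{0,2,6,14,\dots\}$, the number $h+2$ is a power of two. For such $h$ with $6\le h\le H$, call a PE an *$h$-worker* if its index is congruent to $(h+2)/2$ modulo $h+2$. No PE is a worker for two values of $h$.

Since $B^{h/2}\ge2^h\ge(h+2)^2$, a block of height $h$ has at least $h+2$ sub-blocks of height $h/2$, each containing at least $h+2$ of the $h$-workers. For $0\le q,r\le h+1$, let $W(q,r)$ be the $r$-th $h$-worker of the $q$-th sub-block.

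**Lemma 2** *In $O(\alpha(n))$ steps, every owner can learn whether its block contains a head.*

Proof: The answers are known at height 0. We perform rounds $j=J-1,\dots,0$, where round $j$ extends the answers from the heights in $R_{j+1}$ to those in $R_j$.

Consider a block of height $h\in R_{j+1}$ with $6\le h\le H$. Its owner broadcasts the answer to its $h$-workers. If the answer is yes, then for $1\le r\le h+1$ with $h_r\le H$, worker $W(0,r)$ writes 1 on the bus of its ancestor of height $h_r$. The owner of that ancestor listens. The ancestor is a union of blocks of height $h$, so it receives the correct answer.

Each new height belongs to exactly one $h$, and each worker writes at most once. Hence all these blocks proceed in parallel. For $h\in\{0,2\}$, the owner itself makes the at most three writes in separate steps. A round therefore takes $O(1)$ steps. ∎

**Lemma 3** *Suppose that some non-root blocks are marked, and each owner knows whether its block is marked. In $O(\alpha(n))$ steps, every PE can find the height of its lowest marked ancestor, or learn that there is none.*

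Proof: For a non-root block $C$ of height $h\in R_j$, let $\mathrm{low}_j(C)$ be the least height in $[h,A_j(h))$ at which $C$ has a marked ancestor, or $\infty$ if there is none. The owners know $\mathrm{low}_0$, and we want $\mathrm{low}_J$ at height 0. We perform rounds $j=0,\dots,J-1$.

Let $C$ have height $h\in R_{j+1}$. For $0\le r\le h+1$, let $g_r$ be the value of $\mathrm{low}_j$ at the ancestor of height $h_r$, with $g_r=\infty$ if $h_r>H$. The intervals $[h_r,h_{r+1})$ partition $[h,A_{j+1}(h))$. Hence $\mathrm{low}_{j+1}(C)$ is the first finite $g_r$, if there is one. For $h\ge6$, we find it as follows.

1) The owners at all positive heights in $R_j$ broadcast their values on their own buses. Each $W(q,r)$ reads $g_r$.

2) Each $W(q,r)$ with $r<q$ and $g_r<\infty$ writes 1 on the bus of sub-block $q$. Worker $W(q,q)$ listens.

3) If $W(q,q)$ heard nothing and $g_q<\infty$, it writes $g_q$ on the bus of $C$. The owner of $C$ listens.

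Only the first finite value is written in 3), and silence means $\infty$. Different heights $h$ have different workers, and they write on different buses in each of 2) and 3). Hence they proceed in parallel. For $h\in\{0,2\}$, we repeat the broadcasts of 1) a constant number of times, and the owner reads its at most four values itself. A round takes $O(1)$ steps. ∎

Let $k^-(i)$ be the least height of a block containing PE $i$ and the head of its run. Define $k^+(i)$ likewise with the tail. The *height of a run* is the least height of a block containing it. This equals $\max\{k^-(i),k^+(i)\}$ for every PE $i$ of the run.

**Lemma 4** *Every PE $i$ can compute $k^-(i)$ and $k^+(i)$ in $O(b+\alpha(n))$ steps.*

Proof: Mark a block if one of its left siblings contains a head. The marks are computed by Lemma 2, followed by Lemma 1 with the OR operation.

If $i$ is a head, then $k^-(i)=0$. Otherwise, an ancestor of $i$ contains the head of its run exactly when it contains some head to the left of $i$. The lowest such ancestor is the parent of the lowest marked ancestor of $i$. Lemma 3 therefore gives $k^-(i)$. We obtain $k^+(i)$ in the same way from tails and right siblings. ∎

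### C. Simulation of the Broadcasts

**Lemma 5** *Given $k^-$ and $k^+$, every PE can obtain the join of the values in its run in $O(b)$ steps.*

Proof: A run of height 0 is a single PE. A run of height $k\ge1$ meets at least two consecutive siblings of height $k-1$, and we say that it *visits* these blocks. It *starts* in the first, *ends* in the last, and *passes* through the others.

A block has at most one visit of each kind, and a passing run excludes the other two kinds. Each PE $i$ knows the kind of its run's visit to its own block of height $k-1$. Indeed, the run leaves that block to the left exactly when $k^-(i)=k$, and to the right exactly when $k^+(i)=k$.

We use a three-phase scheme as in [8], but execute it at all heights at once.

**Phase 1:** *{collection}* Each PE offers $y_i$ on the bus of its visited block, with separate steps for the three kinds of visit. The owner of $C$ obtains the joins $s(C)$, $e(C)$ and $p(C)$ of the starting, ending and passing runs within $C$. An absent run gives $\phi$. In one further step, the PEs of passing runs announce their presence. At height 0, all of this is local.

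**Phase 2:** *{exchange between siblings}* Let $f_C(y)=y\vee p(C)$ if a run passes through $C$, and $f_C(y)=s(C)$ otherwise. Maps of these two forms make up a monoid under composition, and each is described by a bit and a value. By Lemma 1, the owner of $C$ obtains the result $\lambda(C)$ of applying the maps of its left siblings to $\phi$, from left to right.

If a run passes through or ends in $C$, the map of its starting block discards everything earlier. Thus $\lambda(C)$ is the join of that run's values to the left of $C$. Symmetrically, using $e$ in place of $s$, the owner obtains the corresponding join $\rho(C)$ on the right.

**Phase 3:** *{distribution}* The owner broadcasts $s(C)\vee\rho(C)$, $\lambda(C)\vee e(C)$ and $\lambda(C)\vee p(C)\vee\rho(C)$ in turn. Each PE reads the value for its kind of visit.

Phases 1 and 3 take $O(1)$ steps, and Phase 2 takes $O(b)$ steps. ∎

Columns are treated like rows, and the local operations of the MSB take $O(1)$ steps. Lemmas 4 and 5 give the following theorem.

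**Theorem 1** *For $n$ a power of two and any $L\ge1$, an $n\times n$ MMPB$^{<L>}$ with suitable segment lengths deterministically simulates any step of the $n\times n$ MSB in $O(n^{1/(2L+1)}+\alpha(n))$ steps. The constant is independent of $L$.* ∎

## IV. LOWER BOUNDS

### A. The Bound Depending on the Number of Buses

For constant $L$, the bound $\Omega(n^{1/(2L+1)})$ is due to [6]. We need a constant that does not deteriorate with $L$.

**Lemma 6** *Let $1\le T\le n^{1/(2L+1)}/12$. For any segment lengths and any randomized $T$-step simulation on the MMPB$^{<L>}$, some step of the MSB is simulated correctly with probability at most $2^{-n/2}$.*

Proof: List the segment lengths as $a_1\le\dots\le a_L$, and put $a_0=1$ and $Q=12T$. Choose $j\in\{0,\dots,L\}$ minimizing $a_j/Q^{2j}$, and write $a=a_j$. Then $a\le Q^{2L}$, and $a_{j+i}\ge aQ^{2i}$ for $1\le i\le L-j$. Call the row buses with indices above $j$ *long*.

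Put $d=2Ta$, so that $2d\le Q^{2L+1}\le n$. In every row and for $0\le r<\lfloor n/(2d)\rfloor$, let the PE in column $2dr$ open its switch and send an independent uniform word to the right. All other switches are closed. The PE in column $2dr+d$ must receive this word. The number $M$ of words satisfies $M\ge n$ and $M\ge n^2/(8Ta)$.

Fix the random choices of the simulation, and record all symbols appearing on long segments. Their number is at most

$$Tn\sum_{i\ge1}\frac{2n}{aQ^{2i}}\le\frac{4Tn^2}{aQ^2}=\frac{n^2}{36Ta}\le\frac M4 .$$

A symbol has $2^w+2\le4^w$ possible values, so there are at most $2^{wM/2}$ records.

In one step, local links and the remaining buses move information across at most $a$ columns. Every receiver is more than $Ta$ columns away from every sender. Hence the record determines the outputs of all receivers. At most $2^{wM/2}$ of the $2^{wM}$ inputs are therefore handled correctly. Averaging over the random choices proves the lemma. ∎

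### B. The Bound for Chaining

We now work on a Priority CRCW PRAM with $P$ processors, unlimited memory and word size, and unlimited local computation. An algorithm is a sequence of *phases*. In a read phase, each processor reads at most one cell. In a write phase, each processor writes to at most one cell, and the writer of highest priority succeeds. Processors and cells are called *units*.

The input consists of $N$ bits, arranged in one or more rows of length $n$ and numbered row by row. Initially, each unit depends on at most one bit. For every 1 that has another 1 to its left in its row, the algorithm must report the position of the nearest such 1. The output for each position is determined by the final state of a designated unit. An *error of span $v-u$* is a pair $u<v$ of consecutive 1s in a row for which the output at $v$ is not $u$.

A *restriction* fixes some bits and leaves the others *free*. Under a restriction, an algorithm is *$k$-local* at a given time if the state of each unit then depends on at most $k$ free bits. Fixing further bits preserves this property. In a write phase, a *potential writer* of a cell is a processor that writes to it on some input extending the restriction. The *degree* of a cell is its number of potential writers.

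Lemmas 7 and 8 concern deterministic algorithms. The first is a version of the adversary argument of Chaudhuri and Radhakrishnan [3]. We prove it in full because we need it to tolerate bits fixed in advance and to produce an error of short span.

**Lemma 7** *Let $t\ge0$, $d\ge3$, $F=A_{2t+2}(d)\le N$ and $P\le dN$. Suppose that a restriction $\sigma$ leaves at least $N/d$ bits free and makes the algorithm 1-local when $t$ phases remain. Suppose also that a set $X$ of at most $N/F$ fixed positions contains every position fixed to 1 and the first position of every row. Then some input extending $\sigma$ has an error of span at most $F$.*

Proof: We use induction on $t$.

For $t=0$, Eq. (2) gives $F\ge32d$. Grouping the free positions in order, we obtain at least $N/(8d)$ quadruples that span disjoint intervals. At most $N/(32d)$ of the intervals are longer than $F$, and at most $N/(32d)$ meet $X$. Choose a quadruple $u_1<u_2<u_3<v$ whose interval does neither. This interval lies in one row, and its fixed bits are 0.

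Set bit $v$ and exactly one of $u_1,u_2,u_3$ to 1, and all other free bits to 0. These three inputs require three different outputs at $v$. The output depends on at most one free bit, so it is wrong on one of them.

For $t\ge1$, put $E=A_{2t}$, $K=8d^2$, and $D_i=E^{(3i+1)}(d)$ for $0\le i\le K$. By Eq. (2),

$$D_0\ge8d^2,\qquad D_{i+1}\ge8\,E(E(D_i))^2\ge4d\,E(D_i^3).\tag{3}$$

By Eqs. (1) and (2),

$$D_K\le A_{2t+1}(24d^2)\le A_{2t+1}(A_{2t+1}(d))\le F.\tag{4}$$

Suppose first that the next phase is a write phase. Each processor has at most two possible states, so the degrees under $\sigma$ sum to at most $2dN$. Choose $i<K$ such that the degrees lying in $(D_i,D_{i+1}]$ sum to at most $2dN/K=N/(4d)$. We treat the cells according to their degrees under $\sigma$.

1) *Degree in $(D_i,D_{i+1}]$.* Fix to 0 every free bit on which a potential writer of such a cell depends. This fixes at most $N/(4d)$ bits.

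2) *Degree above $D_{i+1}$.* Take these cells in turn. If the cell still has a potential writer, take the one of highest priority. If that processor depends on a free bit, fix the bit so that it writes to the cell, and add the position to $X$. This fixes at most $2dN/D_{i+1}\le N/(4d)$ bits.

Each of these cells now either receives a constant or keeps its old content, so it depends on at most one free bit. A cell of degree $g\le D_i$ depends on at most $g+1$ free bits after the phase.

Form a graph on the free bits, joining two bits if some unit depends on both after the phase. It has $f\ge N/(2d)$ vertices. Since $\binom{g+1}{2}\le gD_i$ for $g\le D_i$, it has $e\le2dND_i$ edges.

If instead the next phase is a read phase, take $i=0$ and fix nothing. Afterwards each processor depends on at most three free bits, so the same bounds on $f$ and $e$ hold.

In either case, Turán's theorem gives an independent set of size at least

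$$\frac{f^2}{f+2e}\ge\frac{N}{20d^3D_i}\ge\frac{N}{D_i^3}.$$

Fix all free bits outside this set to 0. The algorithm is now 1-local when $t-1$ phases remain. Put $d'=D_i^3$ and $F'=E(d')$. Eqs. (3) and (4) give $F\ge D_{i+1}\ge4dF'$, and hence

$$|X|\le\frac NF+\frac{2dN}{D_{i+1}}\le\frac N{F'}.$$

The inductive hypothesis for $t-1$ and $d'$ gives an error of span at most $F'\le F$. ∎

The input produced by Lemma 7 depends on the algorithm and may be very unlikely. We next show that, after a few bits of a random input have been exposed, any short error is caused by a small set of bits. The random input then has many chances to reproduce such an error. Exposing the input adaptively is in the spirit of MacKenzie's random adversary [4].

Let $\tau\ge1$ and $\kappa\ge3$ be integers. Consider an algorithm with $\tau$ phases and $P\le\kappa N$, and assume $n\ge A_{2\tau+3}(\kappa)$. Put

$$m=A_{2\tau+2}(\kappa),\qquad k_0=m,\qquad k_{t+1}=16^{k_t},\qquad z=k_\tau.$$

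Then $z>m\ge\max\{64,\kappa,2\tau+2\}$. By Eq. (2), $A_2^{(2)}(k)\ge2^{8k}$. Therefore

$$2^{8z}\le A_2^{(2\tau+2)}(m)\le A_3(m)\le A_{2\tau+3}(\kappa)\le n\le N.\tag{5}$$

Let the input be uniformly random. We *expose* bits one at a time, choosing each from the values already seen. The exposed values form a restriction, and conditional on them the free bits remain independent and uniform.

**Lemma 8** *Under these assumptions, one can expose at most $N/m^2$ bits so that the algorithm is $z$-local at its end, except with probability at most $\tau\exp(-N/4^z)$.*

Proof: We make the algorithm $k_t$-local after $t$ phases. This holds for $t=0$. Assume it for some $t<\tau$, and write $k=k_t$. Each processor has at most $2^k$ possible states. If the next phase is a read phase, it afterwards depends on at most $k+k2^k\le16^k$ free bits.

For a write phase, call a cell *heavy* if its degree exceeds $8^k$. There are at most $2^kP/8^k\le kN/4^k$ heavy cells. Every other cell depends on at most $(8^k+1)k\le16^k$ free bits after the phase.

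We treat the heavy cells in turn. In one *trial*, take the current potential writer of highest priority, and expose the at most $k$ free bits on which it depends. The trial *succeeds* if that processor writes to the cell. Conditional on the past, this has probability at least $2^{-k}$. A success makes the new content of the cell constant. We continue until a trial succeeds or no potential writer remains, in which case the cell keeps its old content.

Allow $M=\lfloor N/k^4\rfloor$ trials in the whole phase. Since $2^k\ge4k^5$,

$$\mu:=M2^{-k}\ge\frac{N}{2k^42^k}\ge\frac{2kN}{4^k}.$$

Each success finishes a heavy cell. Thus, if $M$ trials do not suffice, fewer than $\mu/2$ of them succeeded. Count unused trials as successes. The number of successes then stochastically dominates a binomial variable of mean $\mu$. By the Chernoff bound, the probability of running out of trials is at most $e^{-\mu/8}\le\exp(-N/4^z)$.

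Each phase exposes at most $kM\le N/m^3$ bits. Summing over the $\tau\le m$ phases proves the lemma. ∎

**Theorem 2** *Let $\tau\ge1$ and $\kappa\ge3$ be integers, and let $n\ge A_{2\tau+3}(\kappa)$. On $N$ uniformly random bits in rows of length $n$, a randomized Priority CRCW PRAM with at most $\kappa N$ processors and $\tau$ phases solves chaining with probability at most $\exp(-\sqrt N)$.*

Proof: By averaging, we may assume that the algorithm is deterministic. Apply Lemma 8 and suppose that it succeeds. Expose the first bit of each row. We then make $\lfloor N/(4mz)\rfloor$ *attempts*, each exposing at most $2z$ bits. Throughout, the number of exposed bits is at most

$$\frac N{m^2}+\frac Nn+\frac N{2m}\le\frac Nm .$$

Before each attempt, Lemma 7 therefore applies to the current restriction, with $t=\tau$, $d=\kappa$, and $X$ the set of exposed positions. Here we use that every algorithm is 1-local before its first phase. We obtain an input $x'$, consistent with the exposed bits, that has an error $u<v$ of span at most $m$.

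The attempt exposes the free bits in $[u,v]$ and the at most $z$ free bits on which the output at $v$ depends. These are at most $m+1+z\le2z$ bits. With conditional probability at least $4^{-z}$, they all agree with $x'$. In that event, $u$ and $v$ are consecutive 1s of the actual input, and the output at $v$ is the same wrong output as on $x'$.

There are at least $N/(8z^2)\ge N/2^z$ attempts. The probability that none of them agrees is thus at most $\exp(-N/8^z)$. Adding the exception in Lemma 8 and using Eq. (5), the algorithm is correct with probability at most

$$(\tau+1)\exp(-N/8^z)\le z\exp(-N^{5/8})\le\exp(-\sqrt N).$$

This proves the theorem. ∎

**Corollary 1** *For fixed $\kappa$ and all sufficiently large $n$, the conclusion of Theorem 2 holds whenever $\tau<\alpha(n)/2-2$. In particular, bounded-error chaining of $n$ uniformly random bits with $O(n)$ processors takes $\Omega(\alpha(n))$ time.*

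Proof: By adding idle phases, take $\tau$ to be the largest integer below $\alpha(n)/2-2$. For large $n$, we have $\kappa\le A_{2\tau+3}(0)$. Hence $A_{2\tau+3}(\kappa)\le A_{2\tau+4}(0)<n$. ∎

### C. The Bound for Arbitrary Static Buses

A *static network* consists of processors and any fixed collection of buses, each joining any set of processors. A local link counts as two buses, one for each direction. When such a network simulates the MSB, distinct PEs are represented by distinct processors, assigned in any fixed way.

**Corollary 2** *Consider static networks of $O(n^2)$ processors, each of which writes to and reads from $O(1)$ buses per step. There is a constant $c>0$ such that, for all sufficiently large $n$, the following holds. A randomized simulation with at most $c\,\alpha(n)$ steps is correct with probability at most $e^{-n}$ on a certain step of the $n\times n$ MSB whose row switches are set independently and uniformly at random.*

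Proof: Let each PE hold one random bit. A PE with bit 1 opens its row switch, sends its column index through its right port, and reads its left port. The other PEs close their switches. This single step solves chaining on $N=n^2$ bits in rows of length $n$.

A PRAM simulates a step of the network in $O(1)$ phases. For each bus and step it uses a fresh cell, initially containing $\phi$. All writers write to the cell and then read it back. Those that see a word different from their own write $\perp$. Finally the readers read the cell. Corollary 1 now applies. ∎

Combining Theorem 1, Lemma 6 and Corollary 2, we obtain the main theorem.

**Theorem 3** *Let $n\ge2$ be a power of two and $L\ge1$, and let each PE write to at most one bus and read from at most one bus per step. With the best choice of segment lengths, the time for simulating a step of the $n\times n$ word-model MSB on the $n\times n$ word-model MMPB$^{<L>}$ is*

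$$\Theta\bigl(n^{1/(2L+1)}+\alpha(n)\bigr),$$

*with constants independent of $L$. The upper bound is deterministic. The lower bound also holds for randomized simulations that are correct with probability at least $2/3$.* ∎

## V. CONCLUDING REMARKS

The two terms of Theorem 3 correspond to two services that a switch provides. It supplies a bus of the right length, and it connects a PE to that bus without the PE knowing the length. Additional static buses can replace the first service. By Theorem 3, $\Theta(\log n/\log\alpha(n))$ of them are necessary and sufficient for slowdown $O(\alpha(n))$. The remaining time goes into finding the right bus, and neither more buses nor randomization removes it.

Some limit on what a PE can take in is needed for this conclusion. With $n$ full-length buses per row and unlimited reading and computation, every PE could inspect its whole row in $O(1)$ steps. Also, our simulation uses up to $L$ times the wires of the MSB, so it does not replace the equal-wire bound of [7].

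As in [6, 7, 8], our bounds concern the simulation of one step. We leave open whether a static network of $O(n^2)$ processors with bounded access can simulate long MSB computations with constant amortized slowdown.
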